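\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\boldsymbol{\Delta}}
\allowdisplaybreaks[4]

\begin{document}
\title{Plant-Independent Power Control for Networked Control Systems over Gauss--Markov Rayleigh Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study transmit power control for a linear Gaussian plant whose sensor reaches the controller over a Gauss--Markov Rayleigh fading channel, under peak and average power limits. Time is continuous, packets are unquantized and arrive at a rate proportional to the received power, and the sensor knows the current channel gain and the past arrivals. We give one closed-form policy that uses neither the state nor the model of the plant. For every plant, of any dimension, its mean square estimation error is at most an absolute constant times the least error attainable with average power $P$. The comparison includes event-driven schemes that signal through silence. The policy spends average power at most $(\ln\ln\max\{N,e\}+C)P$, where $C$ is absolute and $N$ is the smaller of the peak-to-average power ratio and the number of packets that power $P$ delivers per coherence time. We prove that the double logarithm, with coefficient one, is necessary for every plant-independent policy whose error is within a fixed factor of optimal. Tuning one threshold function to the plant removes this term. The result is an explicit policy within constant factors of optimal in both error and power, uniformly in the plant, the fading speed and the power limits. The absolute constants are large and have not been optimized.
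\end{abstract}

\section{Introduction}

The sensor of a wireless networked control system (NCS) must decide when an update is worth its energy. A fade makes updates expensive, and a temporally correlated fade may last long enough for the estimation error to become very large. The usual response is to design the power control jointly with the plant. Zhang, Lau and Shi \cite{zls} formulated this design for a vector plant and Gauss--Markov Rayleigh fading as a Markov decision process. Value iteration is impractical beyond a few dimensions, so they looked for a closed-form policy. Their rule joins two asymptotic solutions of a continuous-time optimality equation at a numerically chosen point, and their error analysis concerns a vanishing slot length for a fixed plant and channel. This leaves two questions. Is any explicit policy near-optimal uniformly over plants and channels? How much does such a policy need to know about the plant?

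Much is known about the structure of optimal policies. In \cite{gatsis}, the optimal power for independent fading is characterized by a Bellman equation. In \cite{ren}, a jointly optimal power controller and estimator are shown to exist for Markov fading, with a symmetric and monotone power rule for scalar plants. Threshold results for Markov channels are given in \cite{chak,dutta} for scalar sources and in \cite{yao} for the age of information. Stability under correlated fading is studied in \cite{quevedo}. These results still leave a dynamic program to be solved for each plant or cost. Guarantees for simple policies are known for ideal links. Periodic and event-based sampling of first-order systems are compared in \cite{astrom}, and a rule within a factor of six of the optimal cost is given in \cite{cogill}. In \cite{etc}, nearly periodic schedules are shown to be optimal among state-independent ones. In certain queues, one service discipline minimizes all nondecreasing age penalties at once \cite{bedewy}, and we borrow from that work the idea of comparing entire age distributions. We are not aware of a uniform guarantee for power control over correlated fading.

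In this paper, we answer both questions for the continuous-time model underlying \cite{zls}, with Gaussian disturbances and unquantized packets. A single explicit policy comes within a constant factor of the optimal error for all plants simultaneously (Theorem~\ref{th:sep}). We determine the power multiplier that this requires up to an additive constant (Theorems~\ref{th:sep} and~\ref{th:conv}). It is unbounded, but it grows at most doubly logarithmically in the coherence time. With the plant model, and still without the plant state, the multiplier becomes an absolute constant (Theorem~\ref{th:tuned}). There are two main difficulties.
\begin{itemize}
\item \textbf{Comparison with Arbitrary Event-Driven Schemes:} A competitor may stay silent exactly when the disturbance happens to be small, and its controller may learn from the silence. We bound this advantage after conditioning on the whole channel realization.
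\item \textbf{Rare Long Fades:} For an unstable plant, the error can be dominated by exponentially rare outages. Matching their exponent is not enough. The policy must match their probability within a constant factor at every duration, although delivering a packet at gain $\alpha$ costs energy $1/\alpha$ and $\E[1/\alpha]=\infty$.
\end{itemize}

\emph{Notations:} Vectors and matrices are in bold. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line, and $f\lesssim g$ means $f\le Cg$. These constants depend on no parameter of the plant, the channel or the power limits. Costs take values in $[0,\infty]$.

\section{System Model}

\subsection{Linear Stochastic Plant Model}
The state $\mathbf{x}(t)\in\mathbb{R}^d$ starts at a known point and satisfies
\begin{equation}
d\mathbf{x}=(\mathbf{F}\mathbf{x}+\mathbf{G}\mathbf{u})\,dt+d\mathbf{w},
\end{equation}
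where $\mathbf{w}$ is a Brownian motion with covariance $\mathbf{W}\succeq0$. Errors are weighted by a matrix $\mathbf{S}\succeq0$. A \emph{plant} is any choice of $(d,\mathbf{F},\mathbf{G},\mathbf{W},\mathbf{S})$. Its weighted prediction error over a time $a$ is
\begin{equation}
m(a)=\int_0^a\mathrm{Tr}\big(\mathbf{S}e^{\mathbf{F}s}\mathbf{W}e^{\mathbf{F}^Ts}\big)\,ds .
\end{equation}
The integrand is analytic and nonnegative, so $m$ is either identically zero or strictly increasing. We exclude the trivial first case.

\subsection{Wireless Fading Channel Model}
The fading coefficient $h(t)$ is a stationary circularly symmetric complex Ornstein--Uhlenbeck process with unit variance and autocorrelation $e^{-\widetilde a|t|}$. The \emph{gain} is $\alpha(t)=|h(t)|^2$. In \cite{zls}, a slot of length $\tau$ at power $p\in[0,p_{max}]$ fails with probability $\exp(-p\tau\alpha/(\kappa B_W))$, where $\kappa$ is a modulation constant and $B_W$ is the bandwidth. We use the corresponding continuous-time model, in which packets are delivered with intensity $p(t)\alpha(t)/(\kappa B_W)$.

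We measure power in units of $p_{max}$ and time in units of $\kappa B_W/p_{max}$. Then $p(t)\in[0,1]$, the intensity is $p(t)\alpha(t)$, and the only channel parameter is
\[
\nu=2\widetilde a\kappa B_W/p_{max}>0 .
\]
The gain has stationary density $e^{-y}$, coherence time $1/\nu$, and generator
\begin{equation}
\mathcal{L}f(y)=\nu yf''(y)+\nu(1-y)f'(y).
\end{equation}

To construct the deliveries, let $\mathcal{N}$ be a unit-rate Poisson process on $(0,\infty)^2$. An atom $(t,\xi)$ is an \emph{opportunity} if $\xi\le\alpha(t)$, and a \emph{delivery} if $\xi\le p(t)\alpha(t)$. A random seed $U$ allows for randomization. The objects $\mathbf{w},h,\mathcal{N},U$ are independent. The \emph{age} $A(t)$ is the time since the last delivery strictly before $t$, or $t$ if there is none.

\subsection{Information Structures and Policies}
\begin{Definition}[Scheme]
A \emph{scheme} $\Omega$ consists of a power $p(t)\in[0,1]$, a locally integrable control $\mathbf{u}(t)$ and an estimate $\hat{\mathbf{x}}(t)$. The power is predictable for the filtration of $(U,\mathbf{w},h,\mathcal{N})$. The control and the estimate are measurable functions of $t$, $U$, the channel and the delivery times up to $t$, and the path of $\mathbf{w}$ up to the last delivery.
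\end{Definition}

Thus a packet may carry the entire plant history, and the controller may draw any inference from the absence of packets. No form of certainty equivalence is assumed.

\begin{Definition}[Link Policy]
A \emph{link policy} is a scheme whose power depends only on $(U,h,\mathcal{N})$. Each packet carries the current state, and the controller propagates it with the noise-free plant equation. The policy is \emph{plant-independent} if the same power process is used for every plant.
\end{Definition}

Write $\err=\mathbf{x}-\hat{\mathbf{x}}$. Under a link policy the age is independent of $\mathbf{w}$, the estimate is the conditional mean, and
\begin{equation}\label{eq:link}
\E[\err^T(t)\mathbf{S}\err(t)]=\E\,m(A(t))=\int_0^\infty\!\Pr[A(t)>a]\,dm(a).
\end{equation}

\section{Communication Power Problem Formulation}

\subsection{Power-Constrained Estimation}
The average error and the average power of a scheme are
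\begin{align*}
D(\Omega)&=\limsup_{\Theta\to\infty}\frac1\Theta\int_0^\Theta\E[\err^T(t)\mathbf{S}\err(t)]\,dt,\\
\bar p(\Omega)&=\limsup_{\Theta\to\infty}\frac1\Theta\int_0^\Theta\E\,p(t)\,dt .
\end{align*}

\begin{Problem}[Optimal Error under a Power Budget]
For a plant and a budget $P\in(0,1]$, find
\[
D^*(P)=\inf\{D(\Omega):\ \bar p(\Omega)\le P\},
\]
where the infimum is over all schemes.
\end{Problem}

The objective in \cite{zls} is the Lagrangian $D+\lambda\bar p$, which Theorem~\ref{th:tuned} also covers.

\subsection{A Closed-Form Lower Bound}
We first record the outage probability of a sensor that always uses peak power. This is the classical affine transform of a square-root diffusion \cite{cir}. Let
\[
\Phi_r(y)=\E\big[e^{-\int_0^r\alpha(t)dt}\,\big|\,\alpha(0)=y\big],\quad Q(r)=\E\,\Phi_r(\alpha(0)),
\]
and put $Q(r)=1$ for $r<0$. Let $\Lambda=(\sqrt{\nu^2+4\nu}-\nu)/2$.

\begin{Lemma}[Outage at Peak Power]\label{le:Q}
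Let $\gamma'=\nu(1-\gamma)-\gamma^2$ with $\gamma(0)=1$. Then
\begin{equation}\label{eq:Phi}
Q(r)=e^{-\int_0^r\gamma},\qquad
\Phi_r(y)e^{-y}=\frac{Q(r)}{\gamma(r)}e^{-y/\gamma(r)},
\end{equation}
\begin{equation}\label{eq:gamma}
\max\Big\{\Lambda,\frac1{1+r}\Big\}\le\gamma(r)\le\min\Big\{1,\frac1r+\sqrt\nu\Big\}.
\end{equation}
Moreover, $Q(r)e^{\Lambda r}$ has a positive finite limit as $r\to\infty$.
\end{Lemma}
\begin{proof}
See Appendix A.
\end{proof}

The following quantities depend only on $P$ and $\nu$:
\begin{gather*}
N=\min\{1/P,\;P/\nu\},\qquad L=\ln\max\{N,e\},\\
g=\max\Big\{1,\frac12\ln\frac{\min\{\nu,1\}}P\Big\},\qquad T=\frac1{30gP}.
\end{gather*}
Here $1/P$ is the peak-to-average power ratio, and $P/\nu$ is the mean number of packets that constant power $P$ delivers in one coherence time. We call the channel \emph{slow} if $L\ge30$. Put $H=3LT$ if the channel is slow, and $H=3T$ otherwise. In the slow case,
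\begin{equation}\label{eq:slow}
g=1,\qquad PH=L/10,\qquad \max\{P,\nu/P\}=e^{-L}.
\end{equation}
Finally, define
\begin{align}
\vartheta_0(a)&=g\,e^{-Pa}(1+Pa)^{-3},\label{eq:th0}\\
\rho(a)&=Q(a-3T)+\vartheta_0(a)\,\one\{\text{slow},\ a\le2H\}.\label{eq:rho}
\end{align}

\begin{Theorem}[Lower Bound for All Schemes]\label{th:low}
For every plant, every $\nu>0$ and every $P\in(0,1]$,
\[
D^*(P)\ge c\int_0^\infty\rho(a)\,dm(a).
\]
\end{Theorem}
\begin{proof}
See Appendix B.
\end{proof}

\section{Low Complexity Power Control Solution}

The plant enters Theorem~\ref{th:low} only through $m$. By \eqref{eq:link}, a link policy whose age tail is at most $C\rho$ is therefore near-optimal for every plant. We construct such a policy, and then show that its power cannot be substantially reduced.

\subsection{Closed-Form Power Control Policy}
\begin{Definition}[Three-Rule Policy]
Let $\vartheta$ be a positive nonincreasing function on $[T,\infty)$. The link policy $\Omega[\vartheta]$ uses $p(t)=1$ when $(A,\alpha)=(A(t),\alpha(t))$ satisfies one of the following rules, and $p(t)=0$ otherwise:
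\begin{align*}
\text{(R1)}\quad& T\le A<H\ \text{ and }\ \alpha\ge\vartheta(A);\\
\text{(R2)}\quad& A\ge2T\ \text{ and }\ \nu(3T-A)/32\le\alpha\le16\nu A;\\
\text{(R3)}\quad& A\ge H .
\end{align*}
\end{Definition}

\begin{Remark}[Interpretation of the Rules]
The sensor needs only the current gain and acknowledgments.
\begin{itemize}
\item Rule R1 takes cheap opportunities and accepts worse ones as the age grows.
\item Rule R2 transmits in deep fades, where long outages begin. Its lower edge descends gradually, so most packets get through before the lowest gains have to be used.
\item Rule R3 ends the waiting altogether.
\end{itemize}
At a given age, the sensor may transmit at high and at very low gains while staying silent in between.
\end{Remark}

\begin{Lemma}[Age Tail]\label{le:tail}
Under $\Omega[\vartheta]$, for all $t,a\ge0$,
\begin{align*}
\Pr[A(t)>a]\lesssim{}&Q(a-3T)\\
&+\big(\vartheta(a-T)+P\big)\one\{\text{slow},\ 3T\le a\le2H\}.
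\end{align*}
\end{Lemma}
\begin{proof}
See Appendix C.
\end{proof}

\begin{Lemma}[Average Power]\label{le:power}
Let $\tau(y)=\inf\{a\in[T,H):\vartheta(a)\le y\}$, with $\tau(y)=H$ if the set is empty. If $N\ge e$ and $\vartheta\ge1/N$ on $[T,H)$, then
\begin{equation}\label{eq:power}
\bar p(\Omega[\vartheta])\le\int_{1/N}^1\frac{dy}{y\,\tau(y)}+CP .
\end{equation}
If $N<e$, then $\bar p(\Omega[\vartheta_0])\le CP$.
\end{Lemma}
\begin{proof}
See Appendix D.
\end{proof}

\subsection{One Policy for All Plants}
\begin{Theorem}[Simultaneous Near-Optimality]\label{th:sep}
For every $\nu>0$ and $P\in(0,1]$, the plant-independent policy $\Omega_0=\Omega[\vartheta_0]$ satisfies
\[
\bar p(\Omega_0)\le(\ln L+C)P,
\]
and $D(\Omega_0)\le C\,D^*(P)$ for every plant.
\end{Theorem}
\begin{proof}
See Appendix E.
\end{proof}

Since $\mathbf{S}$ may have rank one, the error bound holds in every direction of the state space, even against a scheme designed for that direction alone.

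\begin{Theorem}[Price of Plant Independence]\label{th:conv}
Let $\nu>0$, $P\in(0,1]$ and $K\ge1$. Suppose that a plant-independent link policy $\Omega$ satisfies $D(\Omega)\le KD^*(P)$ for every plant with Hurwitz $\mathbf{F}$. Then
\[
\bar p(\Omega)\ge\big(\ln L-\ln\ln(eK)-C\big)P .
\]
\end{Theorem}
\begin{proof}
See Appendix F.
\end{proof}

For each sufficiently large fixed $K$ and all $N\ge e$, the least power multiplier of a plant-independent policy is thus $\ln\ln N+\mathcal{O}(1)$.

\begin{Remark}[Origin of the Double Logarithm]
On a slow channel, serving all gains above $y$ once every $a$ time units costs power about $\ln(1/y)/a$. This is the logarithm familiar from truncated channel inversion \cite{gold}. A design for one deadline $a$ can therefore afford $y\approx e^{-Pa}$. A design for all deadlines must serve each gain $y$ by age $\ln(1/y)/P$, at total cost $P\int dy/(y\ln(1/y))$. The peak power and the fading speed cut off this integral near $y=1/N$.
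\end{Remark}

\subsection{Tuning the Threshold to the Plant}
If the channel is not slow, put $\vartheta_m=\vartheta_0$. If it is slow, let $\tau_\beta(y)$ be the smaller of $H$ and the solution $a$ of $y\,a\,m(2a)=\beta$. Choose $\beta>0$ so that
\begin{equation}\label{eq:beta}
\int_{N^{-1/2}}^1\frac{dy}{y\,\tau_\beta(y)}=25P .
\end{equation}
This is possible because the integral falls continuously from $\infty$ to $5P$ as $\beta$ increases. Then set
\begin{equation}
\vartheta_m(a)=\min\Big\{1,\max\Big\{N^{-1/2},\frac\beta{a\,m(2a)}\Big\}\Big\}.
\end{equation}
The design needs only the scalar function $m$ and one monotone scalar equation.

\begin{Theorem}[Constant-Factor Solution]\label{th:tuned}
For every plant, every $\nu>0$ and every $P\in(0,1]$,
\[
\bar p(\Omega[\vartheta_m])\le CP,\qquad D(\Omega[\vartheta_m])\le C\,D^*(P).
\]
For every $\lambda>0$, the infimum of $D+\lambda\bar p$ over these policies, as $P$ varies, is at most $C$ times its infimum over all schemes.
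\end{Theorem}
\begin{proof}
See Appendix G.
\end{proof}

\subsection{Stability Condition}
\begin{Corollary}[Condition for Finite Error]
Let $\mathbf{S},\mathbf{W}\succ0$, and let $\mu$ be the largest real part of an eigenvalue of $\mathbf{F}$. For every $P\in(0,1]$, each of $D^*(P)$ and $D(\Omega_0)$ is finite if and only if $2\mu<\Lambda$.
\end{Corollary}
\begin{proof}
Here $m'(a)$ is comparable to $\|e^{\mathbf{F}a}\|^2$, with constants depending on the plant. By Lemma~\ref{le:Q}, $\int\rho\,dm$ is finite exactly when $2\mu<\Lambda$, for every budget. Necessity follows from Theorem~\ref{th:low} with budget $1$. For sufficiency, Appendix E gives $D(\Omega_0)\lesssim\int\rho\,dm$. The power of $\Omega_0$ tends to zero with its design budget, so $D^*(P)$ is finite too.
\end{proof}

The stability conditions of \cite{zls}, stated for the sampled and quantized system, do not involve the fading speed. In the present model it cannot be omitted, since $\Lambda\sim\sqrt\nu$ as $\nu\to0$.

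\section{Conclusion}
For linear Gaussian plants with unquantized packets over the continuous-time Gauss--Markov Rayleigh channel, power control can be designed almost separately from the plant. Ignoring the plant state costs absolute constants in error and power. Ignoring the plant model as well requires a power multiplier of $\ln\ln N+\mathcal{O}(1)$ for large $N$. The constants in our proofs are far too large to predict numerical performance. Sharp constants, finite packet lengths and other Doppler spectra are not treated here.

\section*{Appendix A: Proof of Lemma \ref{le:Q} and Channel Estimates}

\emph{A. Proof of Lemma \ref{le:Q}}

The function $\gamma$ decreases exponentially fast from $1$ to $\Lambda$, the positive root of $\nu(1-\gamma)=\gamma^2$. Direct substitution shows that the function $\Phi$ given by \eqref{eq:Phi} solves $\partial_r\Phi=\mathcal{L}\Phi-y\Phi$ with $\Phi_0=1$. It is bounded, so the Feynman--Kac formula identifies it. Integration over $y$ then identifies $Q$. Since $\gamma'\ge-\gamma^2$, we have $\gamma\ge1/(1+r)$. Since $\gamma'\le\nu-\gamma^2$, comparison with the supersolution $1/r+\sqrt\nu$ gives the upper bound. The last claim follows from $\int_0^\infty(\gamma-\Lambda)<\infty$.

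\smallskip
\emph{B. Level Crossings}

Put $\delta(y,r)=5\sqrt{y\nu r}+8\nu r$.

\begin{Lemma}\label{le:hit}
On a fixed interval of length $r$, the gain hits the level $y>0$ with probability at most $\delta(y,r)$. On the same interval,
\begin{align}
\Pr[\min\alpha\le y]&\le y+\delta(y,r),\label{eq:min}\\
\Pr[\max\alpha\le y]&\ge y-y^2/2-\delta(y,r),\label{eq:max}\\
\Pr[\max\alpha\ge y]&\le(2+\nu r/2)e^{-y/2}.\label{eq:high}
\end{align}
\end{Lemma}
\begin{proof}
Let $b=\sqrt{y\nu r}$ and $f(x)=((b-|x-y|)^+)^2$. Away from $y$, the derivative of $f$ is Lipschitz, with $|f'|\le2b$ and $f''\le2$. Under the stationary law, $\E f\le2b^3/3$. Since $|1-x|e^{-x}\le1$, we also have $\E(\mathcal{L}f)^+\le4b\nu(y+2b)$. Dynkin's formula, stopped on hitting $y$, gives
\[
b^2\Pr[\text{hit }y]\le2b^3/3+4b\nu r(y+2b).
\]
This proves the first claim. Comparing with $\Pr[\alpha(0)\le y]=1-e^{-y}$ gives \eqref{eq:min} and \eqref{eq:max}. For \eqref{eq:high}, use $f(x)=e^{x/2}$, which has $\E f=2$ and $\mathcal{L}f=\nu e^{x/2}(2-x)/4\le\nu/2$.
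\end{proof}

\emph{C. Energy Accounting}

The compensation formula for point processes \cite{bremaud} states that, for predictable $\phi\ge0$,
\begin{equation}\label{eq:comp}
\E\sum_{\text{deliveries }t}\phi(t)=\E\int\phi(t)p(t)\alpha(t)\,dt .
\end{equation}
In particular, the expected energy spent on a predictable set of times equals the expected sum of $1/\alpha$ over the deliveries in that set.

Consider random times that are at least $r$, are at least $r$ apart, and at which $\alpha\le y$. Each interval $[jr,(j+1)r)$ with $j\ge1$ contains at most one of them. By \eqref{eq:min}, their expected number in $[0,\Theta]$, divided by $\Theta$, is at most
\begin{equation}\label{eq:count}
\big(y+\delta(y,r)\big)/r .
\end{equation}
We call this ratio their \emph{rate}. Deliveries at age at least $r$ and gain at most $y$ are an example.

Now consider a predictable set on which all deliveries have gain at least $x$, where $x\le1$, and age at least $r$. Suppose that those with gain at most $y$ have age at least $\tau(y)\ge r$. Write $1/\alpha=\int_x^\infty\one\{\alpha\le y\}y^{-2}dy$. Use \eqref{eq:count} for $y<1$, and the trivial rate $1/r$ for $y\ge1$. The average power spent on the set is then at most
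\begin{equation}\label{eq:energy}
\int_x^1\frac{dy}{y\,\tau(y)}+\frac1r+10\sqrt{\frac\nu{xr}}+\frac{8\nu}x .
\end{equation}

\section*{Appendix B: Proof of Theorem \ref{th:low}}

Fix a scheme with $\bar p\le P$, and let $\mathcal{E}=\sigma(U,h,\mathcal{N})$. For $a\le t$, define
\begin{align*}
s(t,a)&=\Pr[\text{no delivery in }(t-a,t]\mid\mathcal{E}],\\
V(t)&=\E[\err^T(t)\mathbf{S}\err(t)\mid\mathcal{E}].
\end{align*}
We take regular conditional probabilities, so $s(t,\cdot)$ is nonincreasing.

\smallskip
\emph{A. From Silence to Estimation Error}

Fix a vector $\mathbf{v}$ and let $Y=\int_{t-a}^t\mathbf{v}^Te^{\mathbf{F}(t-r)}d\mathbf{w}(r)$. This Gaussian variable, of variance $\sigma^2$, is independent of $\mathcal{G}=\mathcal{E}\vee\sigma(\mathbf{w}(r):r\le t-a)$. On the event that no delivery occurs in $(t-a,t]$, the controller's record up to $t$ agrees with a $\mathcal{G}$-measurable one. On this event, therefore, $\mathbf{v}^T\err(t)=Y+Y'$ for some $\mathcal{G}$-measurable $Y'$.

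If $\sigma>0$, the conditional density of $Y+Y'$ given $\mathcal{E}$ is at most $(2\pi\sigma^2)^{-1/2}$. Among measures of mass $s$ with this density bound, the second moment is smallest for the one that fills an interval centered at zero. That moment is $\pi\sigma^2s^3/6$. Summing over a decomposition $\mathbf{S}=\sum_i\mathbf{v}_i\mathbf{v}_i^T$ yields
\begin{equation}\label{eq:cube}
V(t)\ge\frac\pi6\,m(a)\,s(t,a)^3 .
\end{equation}
The interval $\{a\le t:s(t,a)>u\}$ thus has $dm$-measure at most $6V(t)/(\pi u^3)$. Integrating against $4u^3du$ on $(0,1)$ gives
\[
\int_0^ts(t,a)^4\,dm(a)\le\frac{24}\pi V(t).
\]
For fixed $a$, write $s=s(t,a)$ and $\langle X\rangle=\Theta^{-1}\int_a^\Theta\E X(t)\,dt$. By Fatou's lemma, it suffices to prove
\begin{equation}\label{eq:goal}
\liminf_{\Theta\to\infty}\langle s^4\rangle\ge c\,\rho(a).
\end{equation}
For each term of $\rho$ we choose an $\mathcal{E}$-measurable weight $Z=Z(t)\ge0$ and apply H\"older's inequality:
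\begin{equation}\label{eq:holder}
\langle Zs^4\rangle\ge\langle Zs\rangle^4/\langle Z\rangle^3 .
\end{equation}

\emph{B. The First Term of $\rho$}

By monotonicity we may assume $r=a-3T\ge0$. Let $Z$ be the indicator that $(t-r,t]$ contains no opportunity, so $\E Z=Q(r)$. With $I=(t-a,t-r]$,
\[
\E[Z(1-s)]=\E[Z\,\one\{\text{some delivery in }I\}].
\]
Given the past up to a time $u\in I$, the conditional mean of $Z$ is $\Psi_u(\alpha(u))$, where
\[
\Psi_u(y)=\E[\Phi_r(\alpha(t-r))\mid\alpha(u)=y].
\]
The Gaussian transition law of $h$ maps a nonincreasing exponential of $|h|^2$ to a multiple of another one. The stationary mean of $\Psi_u$ is $Q(r)$. Hence $\Psi_u(y)=Q(r)(1+b)e^{-by}$ for some $b\ge0$, and so
\[
y\Psi_u(y)\le(y+1/e)Q(r),\qquad \Psi_u(y)\le Q(r)\ \text{ for }y\ge1 .
\]
By the strong Markov property and \eqref{eq:comp}, deliveries with gain at most $4g$ contribute at most
\[
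Q(r)(4g+1/e)\int_I\E\,p(u)\,du .
\]
For the other deliveries, stop at the first opportunity in $I$ with gain above $4g$. They contribute at most $Q(r)$ times the probability that such an opportunity exists. This probability is at most $3T(4g+1)e^{-4g}\le3Te^{-2g}$, and it is also bounded by \eqref{eq:high}. It is therefore at most
\[
\big(2+3\min\{\nu,1\}T\big)e^{-2g}\le2e^{-2}+0.1<0.38 .
\]
Since $3TP(4g+1/e)<0.44$, we obtain $\liminf\langle Zs\rangle\ge Q(r)/6$. Now $Z\le1$ and \eqref{eq:holder} give $\liminf\langle s^4\rangle\ge6^{-4}Q(r)$.

\smallskip
\emph{C. The Second Term of $\rho$}

Let the channel be slow and let $a\le2H$. Put
\[
x=e^{-Pa-2},\qquad Z=1\big/\max\Big\{x,\max_{[t-a,t]}\alpha\Big\}.
\]
By \eqref{eq:slow}, $\nu a/x\le(L/5)e^{2-4L/5}<10^{-8}$. We have $\E Z=\int_x^\infty\Pr[\max\alpha\le y]\,y^{-2}dy$. Use \eqref{eq:max} on $(x,1)$ for a lower bound, and $\Pr[\max\alpha\le y]\le\min\{y,1\}$ for an upper bound. This gives
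\[
Pa+1\le\E Z\le Pa+3 .
\]
At every delivery in $(t-a,t]$ we have $Z\le1/\alpha$. Thus \eqref{eq:comp} gives $\E[Z(1-s)]\le\int_{t-a}^t\E\,p$, and $\liminf\langle Zs\rangle\ge1$. From $Z\le1/x$ and \eqref{eq:holder},
\[
\liminf\langle s^4\rangle\ge x\,(Pa+3)^{-3}\ge c\,\vartheta_0(a).
\]
Together with Part B, this proves \eqref{eq:goal}.

\section*{Appendix C: Proof of Lemma \ref{le:tail}}

We may assume $3T\le a<t$. Let $\chi(u,y)\in\{0,1\}$ be the power prescribed at age $u$ and gain $y$. It is nondecreasing in $u$. On the event $A(t)>a$, the age at time $t-a+u$ is at least $u$. By stationarity of the gain,
\[
\Pr[A(t)>a]\le\E\exp\Big(-\int_{3T}^a\alpha(u)\chi(u,\alpha(u))\,du\Big).
\]
Differentiating $\exp(-\int_{3T}^u\alpha\chi-\int_u^a\alpha)$ in $u$ shows that
\[
e^{-\int_{3T}^a\alpha\chi}\le e^{-\int_{3T}^a\alpha}+\int_{3T}^a\alpha(u)(1-\chi)e^{-\int_u^a\alpha}du .
\]
For $u\ge3T$, the sensor is silent only if $u<H$ and $16\nu u<\alpha<\vartheta(u)$. Hence $\Pr[A(t)>a]\le Q(a-3T)+J$, where
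\[
J=\int_{3T}^{\min\{a,H\}}\!\int_{16\nu u<y<\vartheta(u)}y\,\Phi_{a-u}(y)e^{-y}\,dy\,du .
\]
If the channel is not slow, then $J=0$. Assume that it is slow.

\emph{1) The case $a\le2H$:} Let $r=\min\{T,1/\vartheta(a-T)\}$. For $u\ge a-r$, the inner integral is at most $\vartheta(a-T)^2/2$. For the remaining $u$, it is at most $Q(a-u)\gamma(a-u)=-Q'(a-u)$ by \eqref{eq:Phi}. Since $Q(r)\le1/r$ by \eqref{eq:gamma},
\[
J\le\tfrac12r\,\vartheta(a-T)^2+Q(r)\le\tfrac32\vartheta(a-T)+30P .
\]

\emph{2) The case $a>2H$:} Now $u\le a/2$. By \eqref{eq:gamma}, $\gamma\le b:=2/a+\sqrt\nu$ on $[a/2,a]$, so $Q(a-u)\le Q(a)e^{bu}$. Moreover,
\[
\int_x^\infty\frac y\gamma e^{-y/\gamma}dy=(x+\gamma)e^{-x/\gamma}\le2b\,e^{-x/(2b)} .
\]
Taking $x=16\nu u$ gives
\[
J\le2Q(a)\int_0^{a/2}b\,e^{(b-8\nu/b)u}du .
\]
If $a\sqrt\nu\le2$, then $ba/2\le2$ and the integral is at most $e^2$. Otherwise $b^2\le4\nu$, the exponent is at most $-bu$, and the integral is at most $1$. In both cases $J\lesssim Q(a)\le Q(a-3T)$.

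\section*{Appendix D: Proof of Lemma \ref{le:power}}

A \emph{cycle} runs from a delivery, or from time $0$, to the next delivery. Put $z=\min\{\nu T,1/8\}$. In both cases of the lemma, $\vartheta>z$ on $[T,H)$. Indeed, $z\le1/(30N)$ when $N\ge e$, while $\vartheta_0\ge g/2$ on $[T,3T]$.

\smallskip
\emph{A. Energy Spent in the Deepest Fades}

In each cycle, let $\sigma$ be the first time, if any, at which
\[
A\ge a_1:=\max\{2T,\,3T-32z/\nu\}\quad\text{and}\quad\alpha\le z .
\]
All transmission at gains at most $z$ occurs from $\sigma$ onward. We claim that
\begin{equation}\label{eq:deep}
\E[\text{energy from $\sigma$ to the end of its cycle}\mid\text{past}]\lesssim1/z .
\end{equation}

If $\nu>1$, then $H=3T$, and at most $32z/\nu\le4$ time units remain before age $H$. After that, the expected time to delivery is at most $\sup_y\int_0^\infty\Phi_r(y)\,dr\le\Lambda^{-2}<3$ by Lemma~\ref{le:Q}. This proves \eqref{eq:deep} in this case.

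For $\nu\le1$, define
\[
b=\frac\nu4(3T-A)^++4\sqrt\nu,\quad f=\frac{256}{\alpha+b},\quad q=\frac\alpha{\alpha+b}.
\]
At time $\sigma$, either $\alpha=z$, or $A=a_1$ and $b\ge z/4$. So $f\le1024/z$ at that time. Differentiation gives
\begin{equation}\label{eq:drift}
(\partial_A+\mathcal{L})f\le\frac{256\,\nu}{(\alpha+b)^2}\Big(2q+\alpha-\frac34\Big).
\end{equation}
Add to $f$ the energy spent since $\sigma$, and set $f$ to zero at the delivery. The resulting process has drift
\[
\Gamma=(\partial_A+\mathcal{L})f+p(1-\alpha f).
\]
There are three cases after $\sigma$.

\emph{1) The sensor transmits:} Then $\alpha\ge\nu(3T-A)/32$, so $\alpha+b\le9\alpha+4\sqrt\nu$. From $b\ge4\sqrt\nu$ and $\nu\le1$,
\[
\frac{\nu(2q+\alpha)}{(\alpha+b)^2}=q\Big(\frac{2\nu}{(\alpha+b)^2}+\frac\nu{\alpha+b}\Big)\le\frac q2 .
\]
Consequently,
\[
\Gamma\le1-256\Big(\frac q2+\frac{3\nu}{4(\alpha+b)^2}\Big).
\]
If $\alpha\ge\sqrt\nu$, then $q\ge1/13$. Otherwise $\alpha+b\le13\sqrt\nu$. Either way, $\Gamma\le0$.

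\emph{2) The sensor is silent and $\alpha<\nu(3T-A)/32$:} Then $\alpha\le z\le1/8$ and $q\le1/9$. So $\Gamma\le0$ by \eqref{eq:drift}.

\emph{3) The sensor is silent and $\alpha>16\nu A$:} Then $2T\le A<H$, and \eqref{eq:drift} gives $\Gamma\le2/(\nu A^2)+16/A$. The integral of this bound over a cycle is at most $1/(\nu T)+16\ln(3L/2)$. This is $\lesssim1/z$, because $L\le\max\{1,N\}\le1/z$.

The process is nonnegative. Dynkin's formula, with localization and Fatou's lemma, now proves \eqref{eq:deep}.

\smallskip
\emph{B. The Case $N\ge e$}

Here $g=1$, $1/T=30P$, $z=\nu T$ and $N\nu\le P$. Every transmission belongs to one of the following classes.

\emph{1) Rule R1:} Apply \eqref{eq:energy} with $x=1/N$ and $r=T$. This gives the right side of \eqref{eq:power}.

\emph{2) Gains at most $z$:} The times $\sigma$ are at least $T$ and at least $T$ apart. By \eqref{eq:count}, their rate is $\lesssim z/T$. By \eqref{eq:deep}, the power is $\lesssim1/T$.

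\emph{3) Rule R2 at gains above $z$:} Let $y=2^kz$ with $k\ge0$. A delivery under R2 with gain in $(y,2y]$ has age at least $y/(16\nu)$. By \eqref{eq:count}, such deliveries have rate $\lesssim\nu$, so they account for power $\lesssim\nu/y$. The sum over $k$ is $\lesssim\nu/z=1/T$.

\emph{4) Gains at most $P$:} These occupy at most a fraction $P$ of the time, in expectation.

\emph{5) Rule R3 at gains above $\max\{z,P\}$:} This maximum is at least $1/(30N)$. Apply \eqref{eq:energy} with $x=1/(30N)$ and $\tau(y)=r=H$. The power is at most $\ln(30N)/H+CP$. This is $\lesssim P$, since either $H=3LT$ or $L<30$.

Adding the five bounds proves \eqref{eq:power}.

\smallskip
\emph{C. The Case $N<e$}

Here $H=3T$. If $P>1/e$, the claim follows from $p\le1$. Otherwise $\nu>P/e$. Then $\nu T\ge1/(30e)$ if $g=1$, and $\nu T\ge e^{2g}/(30g)$ if $g>1$. Thus $z\ge c$.

Deliveries under R1 are at least $T$ apart and have gain at least $g/2$. They account for power at most $2/(gT)=60P$. All other transmissions occur in cycles that reach age $2T$. By \eqref{eq:comp} for gains above $z$, and \eqref{eq:deep} for the rest, their power is at most a constant times the rate of such cycles. If $g=1$, this rate is at most $1/T=30P$.

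Let $g>1$. Since $\vartheta_0\le g$, a cycle that reaches age $2T$ has no opportunity with gain at least $g$ between ages $T$ and $2T$. It therefore contains a cell of the grid $(T/2)\mathbb{Z}$ with no such opportunity. The number $X$ of such opportunities in a fixed cell has mean $(T/2)(g+1)e^{-g}$. The Laguerre operator $\mathcal{L}$ has spectral gap $\nu$, so
\begin{align*}
\mathrm{Var}\,X&\le\E X+(T/\nu)\,\E[\alpha^2\one\{\alpha\ge g\}]\\
&\le\E X+(2T/\nu)(g+1)^2e^{-g}.
\end{align*}
By Chebyshev's inequality,
\[
\Pr[X=0]\le\frac{9e^g}{\min\{\nu,1\}T}=270\,g\,e^{-g}\lesssim\frac1g .
\]
The rate of these cycles is thus $\lesssim1/(gT)=30P$.

\section*{Appendix E: Proof of Theorem \ref{th:sep}}

\emph{1) Error:} If the channel is slow and $a\le2H$, then \eqref{eq:slow} gives
\begin{equation}\label{eq:floor}
\vartheta_0(a)\ge e^{-L/5}(1+L/5)^{-3}\ge e^{-L/2}=N^{-1/2}\ge P .
\end{equation}
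Also $\vartheta_0(a-T)\lesssim\vartheta_0(a)$ for $a\ge3T$, because $PT\le1/30$. Lemma~\ref{le:tail} therefore gives $\Pr[A(t)>a]\lesssim\rho(a)$, whether or not the channel is slow. By \eqref{eq:link} and Theorem~\ref{th:low},
\[
D(\Omega_0)\lesssim\int_0^\infty\rho\,dm\lesssim D^*(P).
\]

\emph{2) Power:} The case $N<e$ is part of Lemma~\ref{le:power}. For $N\ge e$, we have $\vartheta_0\ge1/N$ on $[T,H)$. This follows from \eqref{eq:floor} if the channel is slow, and from $\vartheta_0\ge1/2$ otherwise. It remains to bound the integral in \eqref{eq:power}.

If $L<30$, the integral is at most $L/T\lesssim P$. Let $L\ge30$. The range $y\ge\vartheta_0(T)$ contributes $\lesssim P$, and the range $y\le\vartheta_0(H)$ contributes at most $L/H=10P$. In between, substitute $y=e^{-n}(1+n)^{-3}$ and $\tau(y)=n/P$ to obtain
\[
P\int_{1/30}^{L/10}\Big(\frac1n+\frac3{n(1+n)}\Big)dn\le(\ln L+C)P .
\]

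\section*{Appendix F: Proof of Theorem \ref{th:conv}}

Put $u_0=4\ln(eK)$. If $L\le8u_0$, the asserted bound is nonpositive for $C\ge\ln32$. So assume $L>8u_0$. The channel is then slow.

\smallskip
\emph{A. A Policy for One Deadline}

Fix a real $n\in[2,L/4]$, and put $r=n/P$ and $x=e^{2-n}$. Consider the link policy that uses peak power when $A\ge r$ and $\alpha\ge x$, and is silent otherwise. We have $\nu r/x\le(L/4)e^{-3L/4}<10^{-8}$. By \eqref{eq:energy}, its power is at most
\[
\frac1r\Big(n-1+10\sqrt{\nu r/x}+8\nu r/x\Big)\le P .
\]
If its age exceeds $(n+1)/P$, the last $1/P$ time units contained no opportunity with gain at least $x$. Using \eqref{eq:min} and $x^2\ge1/N$,
\begin{equation}\label{eq:deadline}
\Pr\Big[A(t)>\frac{n+1}P\Big]\le x+\delta\Big(x,\frac1P\Big)+e^{-x/P}\le15x .
\end{equation}

\emph{B. Plants That Test One Deadline}

Let $\mathbf{F}$ be a Jordan block of size $k+1$ with eigenvalue $-b<0$, and let $\mathbf{G}=\mathbf{I}$. Let the noise enter only the last coordinate, and let $\mathbf{S}$ weight only the first. Then $m'(a)$ is proportional to $a^{2k}e^{-2ba}$. Choose $b$ and the scale of $\mathbf{S}$ so that $m$ is the gamma distribution function with mean $(n+3/2)/P$. As $k\to\infty$,
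\[
m\big((n+1)/P\big)\to0,\qquad m\big((n+2)/P\big)\to1 .
\]
By \eqref{eq:link} and \eqref{eq:deadline}, these plants have $D^*(P)\le15x+o(1)$.

For the given policy $\Omega$, put
\[
\rho_\Omega(a)=\limsup_{\Theta\to\infty}\frac1\Theta\int_0^\Theta\Pr[A(t)>a]\,dt .
\]
This function does not depend on the plant, and $D(\Omega)\ge m(a)\rho_\Omega(a)$. Take $a=(n+2)/P$, let $k\to\infty$, and rename $n+2$ as $n$. We obtain
\begin{equation}\label{eq:forced}
\rho_\Omega(n/P)\lesssim Ke^{-n},\qquad4\le n\le L/4 .
\end{equation}

\emph{C. The Power Needed for All Deadlines}

Let $R_\Theta(y)$ be the rate in $[0,\Theta]$ of the deliveries of $\Omega$ with gain at most $y$. By \eqref{eq:comp},
\begin{equation}\label{eq:layer}
\frac1\Theta\int_0^\Theta\E\,p(t)\,dt=\int_0^\infty R_\Theta(y)\,y^{-2}dy .
\end{equation}
Suppose that $t>a$, $A(t)\le a$ and $\max_{[t-a,t]}\alpha\le y$. Then $t$ lies at most $a$ time units after a delivery with gain at most $y$. Each delivery covers at most $a$ time units, so
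\begin{equation}\label{eq:cover}
a\liminf_{\Theta\to\infty}R_\Theta(y)\ge\Pr\Big[\max_{[0,a]}\alpha\le y\Big]-\rho_\Omega(a).
\end{equation}
For $u\in[u_0,L/8]$, take $y=e^{-u}$ and $Pa=u+\sqrt u+\ln K$. Then $4\le Pa\le2u\le L/4$ and $\nu a/y\le2ue^{-7u}$. By \eqref{eq:max} and \eqref{eq:forced}, the right side of \eqref{eq:cover} is at least $y(1-Ce^{-\sqrt u})$. Fatou's lemma in \eqref{eq:layer} gives
\begin{align*}
\frac{\bar p(\Omega)}P&\ge\int_{u_0}^{L/8}\frac{1-Ce^{-\sqrt u}}{u+\sqrt u+\ln K}\,du\\
&\ge\int_{u_0}^{L/8}\Big(\frac1u-\frac{\sqrt u+\ln K}{u^2}-Ce^{-\sqrt u}\Big)du\\
&\ge\ln L-\ln\ln(eK)-C .
\end{align*}

\section*{Appendix G: Proof of Theorem \ref{th:tuned}}

If the channel is not slow, the two bounds follow from Theorem~\ref{th:sep}. Assume that it is slow.

\smallskip
\emph{A. Power and Error of the Tuned Policy}

For $\vartheta=\vartheta_m$, the function $\tau$ of Lemma~\ref{le:power} is at least $\tau_\beta$ on $(N^{-1/2},1)$, and equals $H$ below $N^{-1/2}$. By \eqref{eq:power} and \eqref{eq:beta}, the power is $\lesssim P$.

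For $a\ge3T$, we have $\vartheta_m(a-T)\le\vartheta_m(a/2)$. If $y\in(N^{-1/2},1)$, $a\le2H$ and $\vartheta_m(a/2)>y$, then $a\le2\tau_\beta(y)$. Also $m(2\tau_\beta(y))\le\beta/(y\tau_\beta(y))$. Therefore
\begin{align*}
\int_{3T}^{2H}&\vartheta_m(a-T)\,dm(a)\\
&\le N^{-1/2}m(2H)+\int_{N^{-1/2}}^1m(2\tau_\beta(y))\,dy\\
&\le N^{-1/2}m(2H)+25\beta P .
\end{align*}
Lemma~\ref{le:tail} and \eqref{eq:floor} give $D(\Omega[\vartheta_m])\lesssim\int\rho\,dm+\beta P$. By Theorem~\ref{th:low}, it remains to show that $\beta P\lesssim D^*(P)$.

\smallskip
\emph{B. The Matching Lower Bound}

For integers $k\ge0$ with $y_k:=2^{-k}\ge N^{-1/2}$, put $I_k=(y_k/2,y_k]$ and $\tau_k=\tau_\beta(y_k)$. Let $\mathcal{K}$ be the set of these $k$ with $\tau_k<H$. For $k\in\mathcal{K}$, we have $m(2\tau_k)=\beta/(y_k\tau_k)$. The function $\tau_\beta$ is nonincreasing, so the bands outside $\mathcal{K}$ contribute at most $5P$ to \eqref{eq:beta}. Hence
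\begin{equation}\label{eq:bands}
\sum_{k\in\mathcal{K}}\frac1{\tau_k}\ge\frac{20P}{\ln2}>28P .
\end{equation}

Fix a scheme with $\bar p\le P$ and a time $t\ge2H$. Let $B_k\in\mathcal{E}$ be the event that the gain stays in $I_k$ throughout $[t-2\tau_k,t]$. These events are disjoint. We have $\Pr[\alpha(t)\in I_k]\ge0.23y_k$ and
\[
2\nu\tau_k/y_k\le(L/5)e^{-L/2}<2\cdot10^{-6}.
\]
Lemma~\ref{le:hit}, applied to both ends of $I_k$, gives $\Pr[B_k]\ge y_k/5$.

Let $\mu_k$ be the conditional mean, given $\mathcal{E}$, of the number of deliveries in $(t-2\tau_k,t]$. If $\mu_k\le1/2$, then $s(t,2\tau_k)\ge1/2$. Thus \eqref{eq:cube} implies
\[
V(t)\ge\frac\pi{48}\sum_{k\in\mathcal{K}}\one_{B_k}\,\frac\beta{y_k\tau_k}\,(1-2\mu_k).
\]
On $B_k$, all these deliveries have gain in $I_k$. By \eqref{eq:comp},
\[
\E[\one_{B_k}\mu_k]\le y_k\int_{t-2\tau_k}^t\E\big[p(u)\one\{\alpha(u)\in I_k\}\big]du .
\]
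Take expectations and average over $t$. Since the bands are disjoint, \eqref{eq:bands} gives
\[
D(\Omega)\ge\frac{\pi\beta}{48}\Big(\sum_{k\in\mathcal{K}}\frac1{5\tau_k}-4P\Big)\ge\frac\pi{48}\beta P .
\]
This proves the two bounds of the theorem.

For the Lagrangian statement, take any scheme $\Omega$ and apply these bounds with $P=\max\{\bar p(\Omega),\epsilon\}$, where $0<\epsilon<1$. The tuned policy has cost at most $C(D(\Omega)+\lambda\bar p(\Omega)+\lambda\epsilon)$. Letting $\epsilon\to0$ completes the proof.

\begin{thebibliography}{99}
\bibitem{zls} F. Zhang, V. K. N. Lau, and L. Shi, ``Networked control systems over correlated wireless fading channels,'' arXiv:1606.07605, 2016.
\bibitem{gatsis} K. Gatsis, A. Ribeiro, and G. J. Pappas, ``Optimal power management in wireless control systems,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 6, 2014.
\bibitem{ren} X. Ren, J. Wu, K. H. Johansson, G. Shi, and L. Shi, ``Infinite horizon optimal transmission power control for remote state estimation over fading channels,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 1, 2018.
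\bibitem{chak} J. Chakravorty and A. Mahajan, ``Remote estimation over a packet-drop channel with Markovian state,'' \emph{IEEE Trans. Autom. Control}, vol. 65, no. 5, 2020.
\bibitem{dutta} M. Dutta, R. Singh, and S. Bhatnagar, ``Jointly optimal policies for remote estimation of autoregressive Markov processes over time-correlated fading channel,'' arXiv:2512.21630, 2025.
\bibitem{yao} G. Yao, A. M. Bedewy, and N. B. Shroff, ``Age-optimal low-power status update over time-correlated fading channel,'' arXiv:2012.02958, 2020.
\bibitem{quevedo} D. E. Quevedo, A. Ahl\'en, and K. H. Johansson, ``State estimation over sensor networks with correlated wireless fading channels,'' \emph{IEEE Trans. Autom. Control}, vol. 58, no. 3, 2013.
\bibitem{astrom} K. J. \AA str\"om and B. M. Bernhardsson, ``Comparison of Riemann and Lebesgue sampling for first order stochastic systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2002.
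\bibitem{cogill} R. Cogill, S. Lall, and J. P. Hespanha, ``A constant factor approximation algorithm for event-based sampling,'' in \emph{Proc. American Control Conf.}, 2007.
\bibitem{etc} A. Y. Etcibasi, C. E. Koksal, and E. Ekici, ``When mean age is not enough: Distribution-aware scheduling for networked LQR control,'' arXiv:2606.04361, 2026.
\bibitem{bedewy} A. M. Bedewy, Y. Sun, and N. B. Shroff, ``Minimizing the age of information through queues,'' \emph{IEEE Trans. Inf. Theory}, vol. 65, no. 8, 2019.
\bibitem{cir} J. C. Cox, J. E. Ingersoll, and S. A. Ross, ``A theory of the term structure of interest rates,'' \emph{Econometrica}, vol. 53, no. 2, 1985.
\bibitem{gold} A. J. Goldsmith and P. P. Varaiya, ``Capacity of fading channels with channel side information,'' \emph{IEEE Trans. Inf. Theory}, vol. 43, no. 6, 1997.
\bibitem{bremaud} P. Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
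\end{thebibliography}

\end{document}
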